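# NEAREST NEIGHBOR DENSITY ESTIMATORS WITH RADIAL KERNELS AND THE FLATNESS OF THE DOMINATING MEASURE

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\cdots$ be independent observations in $R^p$ with density $f$ relative to a Radon measure $\mu$ that gives no mass to spheres. The uniform kernel nearest neighbor estimator of $f$ is consistent almost everywhere, whatever $\mu$ may be. It is shown that no other bounded nonincreasing radial kernel on the unit ball has this property. If $k(n)\uparrow\infty$ and $k(n)=o(n)$, then at almost every $z$ with $f(z)>0$ the estimator with such a kernel converges in probability to a constant if and only if $\mu$ is asymptotically flat, of integer dimension, at $z$. The proof extends Preiss's theorem on densities of measures to all bounded radial kernels of compact support that are continuous at the origin, with no condition on their sign or Mellin transform. For monotone kernels there is also a version over a bounded range of scales. It holds uniformly over all probability measures, and so applies to each finite sample.

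*Key words and phrases.* Nonparametric density estimation, nearest neighbor estimators, singular measures, tangent measures, intrinsic dimension.

**1. Introduction.** Let $X_1,X_2,\cdots$ be independent random variables in $R^p$ whose common law $P$ has a density $f$ with respect to a Radon measure $\mu$. Write $B(z,r)$ for the closed Euclidean ball, and $R=R(k,z)$ for the distance from $z$ to the $k(n)$th nearest of $X_1,\cdots,X_n$. For a radial kernel, the general nearest neighbor estimator of Moore and Yackel (1977) is

$$f_n(z)=\frac1{n\,\mu(B(z,R))}\sum_{i=1}^nK\left(\frac{|z-X_i|}{R}\right).$$

Its uniform kernel case, $g_n(z)=k(n)/n\mu(B(z,R))$, goes back to Loftsgaarden and Quesenberry (1965). Whenever these estimators are discussed we assume that

$$\mu\{x:|x-z|=r\}=0\quad\text{for all } z\text{ in }\operatorname{supp}\mu\text{ and } r\ge0, \tag{1.1}$$

$$k(n)\to\infty\quad\text{and}\quad k(n)/n\to0. \tag{1.2}$$

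Moore and Yackel showed that $f_n$ inherits consistency from bandwidth estimators, and they noted that their comparison allows $\mu$ to be singular. The comparison does not say when either estimator is in fact consistent. For $g_n$, consistency almost everywhere follows from Besicovitch's differentiation theorem. For other kernels it is known for Lebesgue measure, and there are versions on manifolds (Henry, Muñoz and Rodriguez (2011)). This paper asks *for which measures $\mu$ the neighbors may be given unequal weights*.

Throughout we suppose that

$$\begin{gathered}K\text{ is a bounded Borel function on }[0,\infty),\text{ zero on }(1,\infty),\\ \text{continuous at }0,\text{ and not a.e. constant on }[0,1].\end{gathered} \tag{1.3}$$

Some results also use the monotonicity condition of Moore and Yackel,

$$K\text{ is nonnegative and nonincreasing.} \tag{1.4}$$

Put $\kappa(s)=s\int_0^1K(t)t^{s-1}dt$. Under (1.4), $\kappa$ decreases strictly and continuously from $K(0)$ to $K(1-)$ on $0<s<\infty$.

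For $m=1,\cdots,p$, call a measure *$m$-planar* if it is a positive multiple of Lebesgue measure on an $m$-dimensional linear subspace. If a measure $\nu$ charges the interior of $B(z,r)$, form the probability law proportional to $(1-|u|)_+\,\nu(z+r\,du)$. Let $\Delta_m(\nu,z,r)$ be its Prohorov distance from the set of laws formed in the same way from $m$-planar measures and the ball $B(0,1)$. Say that $\nu$ is *$m$-flat at $z$* if $z$ is in its support and $\Delta_m(\nu,z,r)\to0$ as $r\to0$. The approximating plane may turn as $r$ decreases, and a measure that is flat almost everywhere need not be rectifiable (Preiss (1987)).

**THEOREM 1.1.** *Assume* (1.1)–(1.4), *and let $k(n)$ be nondecreasing. For $P$-almost every $z$, $f_n(z)$ converges in probability to a constant if and only if $\mu$ is $m$-flat at $z$ for some $m$ in $\{1,\cdots,p\}$. The limit is then $\kappa(m)f(z)$.*

Thus $f_n$ is consistent $P$-almost everywhere exactly when $\kappa(m)=1$ for an integer $m$ and $\mu$ is $m$-flat $P$-almost everywhere. For a measure of fractional local dimension no normalization of the kernel helps, even one that depends on $z$.

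The main step is a geometric theorem which does not need (1.4). Let

$$A(z,r)=\frac1{\mu(B(z,r))}\int K\left(\frac{|x-z|}r\right)\mu(dx).$$

At a Lebesgue point of $f$, the estimator with $R$ replaced by a fixed small radius $r$ has mean $A(z,r)f(z)+o(1)$.

**THEOREM 1.2.** *Let $K$ satisfy* (1.3) *and let $\mu$ be any Radon measure on $R^p$. For $\mu$-almost every $z$ that is not an atom, if $\lim_{r\to0}A(z,r)$ exists, then $\mu$ is $m$-flat at $z$ for some $m$ in $\{1,\cdots,p\}$ and the limit is $\kappa(m)$. Conversely, if $K$ is Riemann integrable, then $A(z,r)\to\kappa(m)$ wherever $\mu$ is $m$-flat.*

Marstrand (1964) proved that if $\mu(B(z,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer. Preiss (1987) proved that $\mu$ is then rectifiable. He also deduced flatness from the convergence of ratios of masses of concentric balls, which corresponds to a step kernel. Tolsa and Toro (2015) treated the difference of the densities at radii $r$ and $2r$, for measures with positive finite lower and upper densities. Chousionis, Garnett, Le and Tolsa (2016) treated the analytic kernels $\exp(-|x|^{2N})$ and $(1+|x|^2)^{-a}$, for Ahlfors regular measures.

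For many monotone kernels one could approach Theorem 1.2 by combining Preiss's work with a Mercerian theorem of the type of Drasin and Shea (1976). Such theorems work at one point $z$ at a time, and they need conditions on the complex roots of $\kappa(\zeta)=c$. Indeed, if $\kappa(s+i\tau)=\kappa(s)$, then ball masses $r^s(1+\delta\cos(\tau\log r))$ make $A(z,r)$ constant. Theorem 1.2 has no such condition, and it assumes neither doubling nor a dimension for $\mu$. Its proof uses the fact that moving the center of a large ball changes the mass by a term one order smaller, on average over radii. This leaves a strip in which the Mellin transform of the change converges, and isolated roots are then harmless.

Theorem 1.1 uses all small scales. The next result uses only a bounded range of them. For any probability measure $Q$ on $R^p$ and $0<h<1$, let

$$r(z,h)=\min\{r:Q(B(z,r))\ge h\},\qquad T(z,h)=\frac1h\int_0^hK\left(\frac{r(z,u)}{r(z,h)}\right)du,$$

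with $0/0=0$. Given $0<h<\eta<1$, call $z$ a *plateau point at level $c$* if

$$|T(z,u)-c|\le\eta\quad\text{for all}\quad \eta h\le u\le h/\eta .$$

**THEOREM 1.3.** *Let $K$ satisfy* (1.3) *and* (1.4), *let $J$ be a compact subset of $(K(1-),K(0))$, and let $\varepsilon>0$. There is $\eta>0$, depending only on $K,J,\varepsilon$ and $p$, with the following property. For every $Q$ and every $0<h<\eta$, let $G$ be the set of plateau points with level in $J$.*

(a) *If $J$ contains none of $\kappa(1),\cdots,\kappa(p)$, then $Q(G)\le\varepsilon$.*

(b) *If $Q(G)\ge1-\eta$, then for every $z$ outside a set of $Q$-measure at most $\varepsilon$ there is $m$ in $\{1,\cdots,p\}$ with $\Delta_m(Q,z,r(z,h))\le\varepsilon$ and $|T(z,h)-\kappa(m)|\le\varepsilon$.*

When $Q$ is the empiric measure and there are no ties, $T(z,k/n)=f_n(z)/g_n(z)$. Then $\kappa^{-1}(T)$ is a local estimator of dimension, a bounded kernel analog of that of Levina and Bickel (2005). By (a), in any finite subset of $R^p$ only a small fraction of the points can show a long plateau of this estimator at a given fractional value. By (b), if nearly all points show a plateau with level in $J$, then most of the $k$-neighborhoods are nearly flat. The closest earlier result is that of Tolsa (2015), which assumes Ahlfors regularity of integer dimension and a Carleson condition over all scales. Our $\eta$ comes from compactness and is not explicit.

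Theorem 1.3 also covers irregular sequences $k(n)$. Let $f(n,\beta,z)$ be the estimator based on $[\beta k(n)]$ neighbors.

**COROLLARY 1.1.** *Assume* (1.1)–(1.4) *and $K(1-)<1<K(0)$. Suppose that $f(n,\beta,z)\to f(z)$ in probability for all rational $\beta>0$ and all $z$ in a Borel set $Z$. If $P(Z)>0$, then $\kappa(m)=1$ for some $m$ in $\{1,\cdots,p\}$. If $P(Z)=1$, then moreover $\Delta_m(P,z,r(z,k(n)/n))\to0$ in $P$-measure, the radii being those of $Q=P$.*

Section 2 studies the measures that arise as limits. Theorems 1.2, 1.1 and 1.3 are proved in Sections 3, 4 and 5 respectively. Section 6 shows that finite dimension, radial symmetry, monotonicity and continuity at the origin cannot simply be omitted.

**2. Balanced measures.** All measures are Radon measures on $R^p$, and convergence is vague convergence. When the measure $\nu$ is clear from the context, write

$$M(y,r)=\nu(B(y,r)),\qquad N(y,r)=\int K(|x-y|/r)\,\nu(dx).$$

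Let $\nu[y,r]$ be the measure $\nu(y+r\,\cdot)/M(y,r)$, and define

$$d(\nu,y)=\sup\{a\ge0:M(y,r)=O(r^a)\text{ as }r\to0\},$$
$$\gamma(\nu)=\inf\{a>0:M(y,r)=O(r^a)\text{ as }r\to\infty\}.$$

The second exponent does not depend on $y$. Wherever it is defined, $\Delta_m(\nu,z,r)$ is jointly continuous in $\nu$ and $r$. Also, for fixed $t,t'$ in $(0,1)$,

$$M(z,tr)/M(z,t'r)\to(t/t')^m\quad\text{as}\quad\Delta_m(\nu,z,r)\to0, \tag{2.1}$$

uniformly in $\nu$, $z$ and $r$.

A nonzero measure is *$m$-uniform* if $M(y,r)=br^m$ for a constant $b$, all $y$ in its support and all $r>0$. The set $\operatorname{Tan}(\mu,z)$ of *tangent measures* consists of the nonzero limits of $a_j\mu(z+r_j\,\cdot)$ with $a_j>0$ and $r_j\to0$. Three known results will be used.

(A) (Kirchheim and Preiss (2002).) Suppose that $\nu\ne0$ and that, for each $r$, $M(y,r)$ is the same for all $y$ in $\operatorname{supp}\nu$. Then for some integer $m$ in $\{0,\cdots,p\}$, $\nu$ is a multiple of $m$-dimensional Hausdorff measure on its support. Near $\nu$-almost every point the support is an $m$-dimensional analytic submanifold.

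(B) (Preiss (1987); see also De Lellis (2008), Chapter 6.) If $\nu$ is $m$-uniform, then $r^{-m}\nu(r\,\cdot)$ converges as $r\to\infty$ to a measure $\lambda$, homogeneous of degree $m$. There is $\varepsilon_0=\varepsilon_0(p)>0$ such that, if the $\lambda$-mean of $\operatorname{dist}^2(\cdot,V)$ over $B(0,1)$ is at most $\varepsilon_0$ for some $m$-dimensional subspace $V$, then $\nu$ is a translate of an $m$-planar measure.

(C) (Preiss (1987); see also Mattila (1995), Chapter 14.) For $\mu$-almost every $z$, $\operatorname{Tan}(\mu,z)$ is nonempty, and it contains $\operatorname{Tan}(\nu,y)$ whenever $\nu\in\operatorname{Tan}(\mu,z)$ and $y\in\operatorname{supp}\nu$.

By homogeneity of $\lambda$, weighting the mean in (B) by $1-|u|$ changes it by a factor depending only on $m$. Hence there is $\varepsilon_1>0$ for which the following holds.

(B′) If $\nu$ is $m$-uniform, $0\in\operatorname{supp}\nu$, and $\Delta_m(\nu,0,r)\le\varepsilon_1$ for all $r\ge1$, then $\nu$ is $m$-planar.

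We first smooth the kernel. Fix a $C^1$ function $w\ge0$ with compact support in $(\frac12,1)$ and $\int w(u)\,du/u=1$. For real $c$ let

$$L_c(t)=\int(K-c1_{[0,1]})(t/u)\,w(u)\,du/u .$$

Then $L_c$ is continuous on $[0,\infty)$, zero on $[1,\infty)$, and $C^1$ on $(0,\infty)$ with $tL_c'(t)$ bounded. Moreover $|L_c-L_{c'}|\le|c-c'|$, and

$$\int L_c(|x-y|/r)\,\nu(dx)=\int\{N(y,ur)-cM(y,ur)\}\,w(u)\,du/u. \tag{2.2}$$

For $\operatorname{Re}\zeta>0$,

$$-\int_0^1t^\zeta L_c'(t)\,dt=(\kappa(\zeta)-c)\int w(u)u^{\zeta-1}du. \tag{2.3}$$

By (1.3) this analytic function is not identically zero. In particular $L_c\ne0$.

For the rest of this section fix $c$ and write $L=L_c$. Call $\nu$ *balanced at $y$* (at level $c$) if (2.2) vanishes for every $r>0$. When $d(\nu,y)>0$, Fubini's theorem shows that this holds exactly when $D=M(y,\cdot)$ solves

$$\int_0^1D(rt)L'(t)\,dt=0\quad\text{for all } r>0. \tag{2.4}$$

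By (2.3), an $m$-planar measure is balanced at $0$ if and only if $c=\kappa(m)$.

**LEMMA 2.1.** *If $D$ solves* (2.4) *and $\int_0^\infty|D(r)|r^{-a-1}dr<\infty$ for some $a>0$, then $D=0$ a.e.*

PROOF. On the line $\operatorname{Re}\zeta=a$, Fubini's theorem gives

$$\int_0^\infty D(r)r^{-\zeta-1}dr\cdot\int_0^1t^\zeta L'(t)\,dt=0 .$$

The first factor is continuous and the second has isolated zeros. So the first vanishes on the line, and uniqueness of the Fourier transform applies.

**LEMMA 2.2.** *A finite measure that is balanced at $y$ is concentrated at $y$.*

PROOF. Letting $r\to0$ gives $\nu\{y\}L(0)=0$, so the restriction of $\nu$ to $R^p\setminus\{y\}$ is also balanced at $y$. Let $\lambda$ be the image of this restriction under $x\mapsto\log|x-y|$, and let $\ell(\tau)=L(e^{-\tau})$. Then $\ell*\lambda=0$.

If $\lambda\ne0$, its Fourier transform has no zero on some open interval $I$. By Wiener's lemma, any Schwartz function whose transform has compact support in $I$ equals $\lambda*\psi$ for some integrable $\psi$. Its convolution with $\ell$ is therefore zero, so the distribution $\hat\ell$ vanishes on $I$. But $\ell$ is bounded and vanishes on a half line, so $\hat\ell$ is the boundary value of a function analytic in a half plane. By the reflection principle that function is zero. This contradicts $L\ne0$.

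The next lemma is the central one.

**LEMMA 2.3.** *Let $\nu\ne0$ be balanced at every point of its support. Suppose that for some $s>0$,*

$$d(\nu,y)\ge s\ \text{ for all } y\text{ in }\operatorname{supp}\nu,\qquad\gamma(\nu)<s+1 .$$

*Then $\nu$ is $m$-uniform for some $m$ in $\{1,\cdots,p\}$, and every point at which $\nu$ is balanced lies in its support.*

PROOF. Choose $a$ with $\max(0,\gamma(\nu)-1)<a<s$. For $y,y'$ in the support, $D=M(y,\cdot)-M(y',\cdot)$ solves (2.4). Since $a<s$, $\int_0^1|D(r)|r^{-a-1}dr$ is finite. A point $x$ contributes to $D(r)$ only if $r$ lies between $|x-y|$ and $|x-y'|$, an interval of length at most $|y-y'|$. Therefore

$$\int_1^\infty|D(r)|r^{-a-1}dr\le C\int(1+|x|)^{-a-1}\nu(dx)<\infty,$$

because $a+1>\gamma(\nu)$. By Lemma 2.1 and right continuity, $D=0$. So $M(y,r)=M(r)$ does not depend on the point $y$ of the support.

Apply (A), and evaluate $M$ at a point near which the support is a manifold. This gives

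$$M(r)=br^m+O(r^{m+1})\quad\text{as } r\to0,$$

with $b>0$ and an integer $m$, necessarily at least $s$. Dividing (2.4) for $M$ by $r^m$ and letting $r\to0$ shows that $\int_0^1t^mL'(t)\,dt=0$. Hence $D(r)=M(r)-br^m$ also solves (2.4). Since $\gamma(\nu)<m+1$, Lemma 2.1 applies with any $a$ strictly between $\max(m,\gamma(\nu))$ and $m+1$. Thus $M(r)=br^m$.

Finally, suppose that $\nu$ is balanced at a point $y$ outside its support. Lemma 2.1 applies to $D=M(y,\cdot)$ with any $a>\gamma(\nu)$, and gives the contradiction $\nu=0$.

The last lemma carries flatness from one scale to smaller ones. It is the stopping argument of Preiss (1987); compare the stability lemma of Tolsa (2015). The point to note is that only limits of controlled growth have to be examined.

**LEMMA 2.4.** *Let $z_j\in\operatorname{supp}\nu_j$ and $0<\sigma_j\le\rho_j$, and let $\nu_j[z_j,\rho_j]$ converge to an $m$-planar measure. Suppose that whenever $\sigma_j\le\tau_j\le\rho_j$, every subsequential limit $\nu$ of $\nu_j[z_j,\tau_j]$ with $\gamma(\nu)\le m+\frac12$ is uniform and has $0$ in its support. Then*

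$$\sup\{\Delta_m(\nu_j,z_j,r):\sigma_j\le r\le\rho_j\}\to0 .$$

PROOF. By (2.1), for all sufficiently small $\varepsilon\le\varepsilon_1$, the inequality $\Delta_m(\nu,z,r)\le\varepsilon$ implies

$$2^{m-1/2}\le M(z,r/2)/M(z,r/4)\le2^{m+1/2}. \tag{2.5}$$

Suppose that the supremum exceeds such an $\varepsilon$ along a subsequence. Let $\tau_j$ be the largest $r$ in $[\sigma_j,\rho_j]$ with $\Delta_m(\nu_j,z_j,r)=\varepsilon$. The convergence at scale $\rho_j$ forces $\tau_j/\rho_j\to0$, and (2.5) holds for $\nu_j$ at $z_j$ for all $r$ in $[\tau_j,\rho_j]$.

It follows that a subsequence of $\nu_j[z_j,\tau_j]$ converges to a measure $\nu$ with $\nu(B(0,\frac12))>0$ and $\gamma(\nu)\le m+\frac12$. By continuity, $\Delta_m(\nu,0,1)=\varepsilon$ and $\Delta_m(\nu,0,r)\le\varepsilon$ for $r\ge1$. By hypothesis $\nu$ is uniform with $0$ in its support, and by (2.5) its dimension is $m$. Then (B′) makes $\nu$ planar, which contradicts $\Delta_m(\nu,0,1)=\varepsilon$.

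**3. Flatness results for general radial kernels.** We prove Theorem 1.2 in a smoothed form that will be needed again in Section 5.

**THEOREM 3.1.** *Let $K$ satisfy* (1.3). *Let $E_0\subset\operatorname{supp}\mu$ be a Borel set containing no atom, and let $c$ be a Borel function such that for each $z$ in $E_0$,*

$$\int L_{c(z)}(|x-z|/r)\,\mu(dx)=o(\mu(B(z,r)))\quad\text{as } r\to0. \tag{3.1}$$

*Then for $\mu$-almost every $z$ in $E_0$ there is $m$ in $\{1,\cdots,p\}$ such that $\mu$ is $m$-flat at $z$ and $c(z)=\kappa(m)$.*

PROOF. By the theorems of Egorov and Lusin, it suffices to treat a compact $E\subset E_0$ on which $c$ is continuous and (3.1) is uniform. Fix a $\mu$-density point $z$ of $E$ at which (C) holds. Put $\mathscr T=\operatorname{Tan}(\mu,z)$. Balance will always be at level $c(z)$.

*Step 1. Tangent measures are balanced.* Let $a_j\mu(z+r_j\,\cdot)\to\nu$ with $r_j\to0$. Suppose that $y_j\in E$ and $(y_j-z)/r_j\to y$. For fixed $r$ the numbers $a_j\mu(B(y_j,rr_j))$ are bounded, so

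$$a_j\int L_{c(y_j)}(|x-y_j|/(rr_j))\,\mu(dx)\to0 .$$

After rescaling, the integrands converge uniformly and have supports in a fixed compact set. Hence $\nu$ is balanced at $y$.

The origin is such a limit $y$. So is every point of $\operatorname{supp}\nu$, because $a_j\mu(B(z,\lambda r_j)\setminus E)\to0$ for each $\lambda$.

*Step 2. From small radii to large radii.* Suppose that $\nu\in\mathscr T$, $y\in\operatorname{supp}\nu$ and $d(\nu,y)<a$. We claim that some $\nu'$ in $\mathscr T$ satisfies

$$\nu'(B(0,1))=1,\qquad\nu'(B(0,\lambda))\le\lambda^a\quad\text{for all }\lambda\ge1. \tag{3.2}$$

The function $r^{-a}\nu(B(y,r))$ is upper semicontinuous and unbounded near $0$. Let $t_j$ maximize it on $[1/j,1]$. Then $t_j\to0$, and $\nu[y,t_j](B(0,\lambda))\le\lambda^a$ for $1\le\lambda\le1/t_j$. A subsequential limit satisfies (3.2), and it belongs to $\mathscr T$ by (C).

Now put

$$s=\inf\{d(\nu,y):\nu\in\mathscr T,\ y\in\operatorname{supp}\nu\}.$$

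Any measure $\nu$ has $d(\nu,y)\le p$ for $\nu$-almost every $y$, so $s\le p$.

*Step 3. The infimum $s$ is positive.* Otherwise (3.2) can be achieved with $a=1/i$ for every $i$. Compare the radii $2$ and $2i$, and note that $(2i)^{1/i}\to1$. We obtain $r_i\to0$ with

$$\mu(B(z,ir_i))/\mu(B(z,r_i))\to1 .$$

Let $y_i$ be a point of $E\cap B(z,r_i)$ farthest from $z$, and let $t_i=|y_i-z|$. Since $z$ is a density point and not an atom, $t_i>0$. Furthermore

$$\mu(B(z,t_i))\ge\mu(E\cap B(z,r_i))\sim\mu(B(z,ir_i))\ge\mu(B(z,it_i)).$$

Along a subsequence, therefore, $\mu[z,t_i]$ converges to a probability measure and $(y_i-z)/t_i$ converges to a unit vector $y$. By Step 1 the limit measure is balanced at both $0$ and $y$. This contradicts Lemma 2.2.

*Step 4. Flatness.* By Steps 1 and 3 and Lemma 2.3, every $\nu$ in $\mathscr T$ with $\gamma(\nu)<s+1$ is uniform and has $0$ in its support. By Step 2 some member of $\mathscr T$ has $\gamma\le s+\frac14$. That member is $m$-uniform with $m\le s+\frac14$. By (A) it has an $m$-planar tangent measure, which lies in $\mathscr T$ by (C) and is balanced by Step 1. Hence $c(z)=\kappa(m)$.

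Choose $\rho_j\downarrow0$ so that $\mu[z,\rho_j]$ converges to an $m$-planar measure. Since $m+\frac12<s+1$, Lemma 2.4 applies with $\nu_j=\mu$, $z_j=z$ and $\sigma_j=\rho_{j+1}$. It gives $\Delta_m(\mu,z,r)\to0$.

PROOF OF THEOREM 1.2. Put $c(z)=\limsup_jA(z,1/j)$. Let $E_0$ be the set of points of the support which are not atoms and at which (3.1) holds. It is a Borel set, since by right continuity (3.1) may be tested on rational $r$. By (2.2) it contains every point of the support, other than an atom, at which $A(z,r)$ converges. Theorem 3.1 gives the first assertion.

If $\mu$ is $m$-flat at $z$, then by (2.1) the law of $|x-z|/r$, under $\mu$ conditioned on $B(z,r)$, converges weakly to $mt^{m-1}dt$ on $[0,1]$. This gives the second assertion.

The rectifiability theorem itself now extends to general kernels.

**COROLLARY 3.1.** *Let $\varphi\ge0$ be a bounded Borel function on $[0,\infty)$ with compact support, continuous at $0$ and not a.e. zero. Let $\mu\ne0$ have no atoms, and let $s>0$. If $r^{-s}\int\varphi(|x-z|/r)\,\mu(dx)$ has a positive finite limit as $r\to0$ for $\mu$-almost every $z$, then $s$ is an integer and $\mu$ is $s$-rectifiable.*

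PROOF. Rescale so that $\varphi$ vanishes beyond $\frac12$. Then $K(t)=\varphi(t)-2^s\varphi(2t)$ satisfies (1.3). For almost every $z$ we have $N(z,r)=o(r^s)$ and $r^s=O(M(z,r))$. So $A(z,r)\to0$, and $\mu$ is flat almost everywhere.

Let $\tilde\varphi(t)=\int\varphi(t/u)w(u)\,du/u$. The integral $\int\tilde\varphi(|x-z|/r)\,\mu(dx)$ is asymptotic to a positive multiple of $r^s$ by hypothesis, and to a positive multiple of $M(z,r)$ by flatness. Hence $M(z,r)/r^s$ has a positive finite limit almost everywhere, and the theorems of Marstrand and Preiss apply.

**4. Consistency results for monotone kernels.** In this section and the next, $K$ satisfies (1.4). For a probability measure $Q$, put $S(z,h)=hT(z,h)$. This is nondecreasing in $h$. Since

$$N(z,r)=\int_0^{M(z,r)}K(r(z,u)/r)\,du,$$

we have $S(z,h)\le N(z,r)\le S(z,h')$ whenever $h\le M(z,r)<h'$. Take $h=M(z,r)$ and let $h'$ decrease to $h$. It follows that if $|T(z,u)-c|\le\eta$ for $h_1\le u\le h_2$, then

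$$|N(z,r)-cM(z,r)|\le\eta M(z,r)\quad\text{whenever}\quad h_1\le M(z,r)<h_2. \tag{4.1}$$

Monotonicity thus gives control at all radii, including those that fall in gaps of the support and never occur as neighbor distances.

The next lemma is the comparison with bandwidth estimators used by Moore and Yackel. Take $Q=P$, $h_n=k(n)/n$ and $T_n=f_n(z)/g_n(z)$.

**LEMMA 4.1.** *Let $z\in\operatorname{supp}P$ and $0<\delta<1$. With probability tending to* 1,

$$S(z,(1-\delta)h_n)-\delta h_n\le h_nT_n\le S(z,(1+\delta)h_n)+\delta h_n .$$

*If $z$ is a Lebesgue point of $f$ for $\mu$, then $g_n(z)\to f(z)$ in probability.*

PROOF. Let $r_\pm=r(z,(1\pm\delta)h_n)$. By (1.1) the numbers of observations in $B(z,r_\pm)$ are binomial with means $(1\pm\delta)k(n)$. Hence $r_-\le R\le r_+$ with probability tending to 1. On that event, by (1.4), $h_nT_n$ lies between the two averages $n^{-1}\sum K(|z-X_i|/r_\pm)$. These have means $S(z,(1\pm\delta)h_n)$ and variances at most $2K(0)^2h_n/n=o(h_n^2)$. This proves the first assertion.

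The same bounds on $R$ show that $R\to0$ and $P(B(z,R))/h_n\to1$ in probability, which proves the second.

PROOF OF THEOREM 1.1. Almost every $z$ for $P$ lies in $\operatorname{supp}P$, is a Lebesgue point with $0<f(z)<\infty$, and satisfies the conclusion of Theorem 1.2 applied to $P$. Fix such a point. On $B(z,r)$ the measures $P$ and $f(z)\mu$ differ by $o(\mu(B(z,r)))$ in total variation. A measure that is flat at $z$ is doubling there, by (2.1). So $P$ is $m$-flat at $z$ if and only if $\mu$ is. By Lemma 4.1, $f_n(z)\to cf(z)$ in probability if and only if $T_n\to c$ in probability.

Suppose that $P$ is $m$-flat at $z$. By (1.1), $T(z,h)$ is the value of $N/M$ at radius $r(z,h)$. It tends to $\kappa(m)$ by Theorem 1.2, and Lemma 4.1 gives $T_n\to\kappa(m)$.

Conversely, suppose that $T_n\to c$. Lemma 4.1 gives

$$\liminf\frac{S(z,(1+\delta)h_n)}{h_n}\ge c-\delta,\qquad\limsup\frac{S(z,(1-\delta)h_n)}{h_n}\le c+\delta. \tag{4.2}$$

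Since $k(n)$ is nondecreasing, $h_{n+1}/h_n\ge n/(n+1)$. So if $n(v)$ is the last $n$ with $h_n\ge v$, then $n(v)\to\infty$ and $h_{n(v)}\sim v$ as $v\to0$. Apply (4.2) along $n(v)$ with $v=u/(1\pm2\delta)$, use the monotonicity of $S$, and let $\delta\to0$. This shows that $T(z,u)\to c$ as $u\to0$. By (4.1), $N(z,r)/M(z,r)\to c$, and Theorem 1.2 shows that $P$ is flat at $z$.

**5. Results for a bounded range of scales.** For monotone kernels the level of balance determines the growth. The following is an elementary form of the Choquet–Deny theorem.

**LEMMA 5.1.** *Let $s>0$. If $\nu\ne0$ is balanced at $y$ at level $c=\kappa(s)$, then $\gamma(\nu)=s$ and $d(\nu,y)\ge s$.*

PROOF. There is a measure $\pi$ on $(0,1]$ of mass $K(0)$ with $K(t)=\pi([t,1])$ for all but countably many $t$ in $(0,1]$. Then $\kappa(a)=\int v^a\pi(dv)$. The function $V(r)=\int M(y,ur)w(u)\,du/u$ is continuous and nondecreasing, and it lies between $M(y,r/2)$ and $M(y,r)$. By (2.2),

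$$\int V(vr)\,\pi(dv)=cV(r)\quad\text{for all } r>0. \tag{5.1}$$

*Case 1. $a>s$.* If $r^{-a}V(r)$ were unbounded on $[1,\infty)$, there would be points $r_j$ which maximize it on $[1,r_j]$ and have $V(r_j)\to\infty$. By (5.1), $cV(r_j)\le\kappa(a)V(r_j)+K(0)V(1)$. This is impossible since $\kappa(a)<c$. Hence $\gamma(\nu)\le a$.

*Case 2. $0<a<s$.* Choose $v_0>0$ and $\theta<1$ with $\theta\int_{[v_0,1]}v^a\pi(dv)=c$. By (5.1), for each $r$ there is $v$ in $[v_0,1]$ with $V(vr)\le\theta v^aV(r)$. Iteration gives $r=r_0\ge r_1\ge\cdots$ with $r_{i+1}\ge v_0r_i$ and $V(r_i)\le\theta^i(r_i/r)^aV(r)$. A number $t\le r$ either lies in some $(r_{i+1},r_i]$, or is at most $r_i$ for all $i$, in which case $V(t)=0$. In both cases

$$V(t)\le\left(\frac t{v_0r}\right)^aV(r).$$

Letting $t\to0$ gives $d(\nu,y)\ge a$. Fixing $t$ with $V(t)>0$ and letting $r\to\infty$ gives $\gamma(\nu)\ge a$.

PROOF OF THEOREM 1.3. Because $S$ is monotone, the plateau condition can be tested on countably many $u$, and $G$ is a Borel set. If (a) or (b) is false, there are counterexamples $Q_j,h_j,G_j$ with $\eta_j\to0$. Assign to each point of $G_j$ one of its levels in $J$. We pass to subsequences without comment.

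*Step 1. Compactness.* Choose $t_0<1$ with $K(t_0)<\min J$. Let $j$ be large, $z\in G_j$ and $\eta_jh_j\le u\le h_j/\eta_j$. Then $T(z,u)<K(0)$, so $r(z,u)>0$. Also

$$uT(z,u)\le K(0)M(z,t_0r(z,u))+K(t_0)u .$$

Hence $r(z,\theta u)\le t_0r(z,u)$ for a constant $\theta$ in $(0,1)$ depending only on $K$ and $J$. By iteration, for each $\lambda$ there is $C(\lambda)$ such that for large $j$

$$M(z,\lambda r(z,u))\le C(\lambda)u\quad\text{for } z\in G_j,\quad h_j\le u\le2\eta_j^{-1/2}h_j. \tag{5.2}$$

Call a sequence $(z_j,\tau_j)$ *admissible* if $z_j\in G_j$ and the mass $q_j=Q_j(B(z_j,\tau_j))$ lies in $[h_j,\eta_j^{-1/2}h_j]$ for large $j$. Then $\tau_j<r(z_j,2q_j)$. By (5.2), a subsequence of $Q_j[z_j,\tau_j]$ converges to some $\nu\ne0$.

Suppose that points $y_j\in G_j$ have levels $c_j\to c$ and that $(y_j-z_j)/\tau_j\to y$. For fixed $r$ and all $\rho\le r\tau_j$ we have $M(y_j,\rho)=O(q_j)$, which is eventually less than $h_j/\eta_j$. Use (4.1) if $M(y_j,\rho)\ge\eta_jh_j$, and the trivial bound otherwise. This gives

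$$|N(y_j,\rho)-c_jM(y_j,\rho)|\le\eta_jM(y_j,\rho)+K(0)\eta_jh_j=o(q_j).$$

By (2.2), $\nu$ is balanced at $y$ at level $c$. Lemma 5.1 then gives

$$c=\kappa(\gamma(\nu)),\qquad d(\nu,y)\ge\gamma(\nu)>0. \tag{5.3}$$

In particular, the level is the same for all such $y$.

*Step 2. Choice of centers.* Let $H_j\subset G_j$ be Borel sets with $Q_j(H_j)\ge\varepsilon/2$. Apply Besicovitch's covering theorem to the balls $B(z,r(z,\eta_j^{-1/4}h_j))$ centered in a bounded part of $H_j$ of measure at least $\varepsilon/4$. Since the selected balls have bounded overlap, one of them, say $B(z_j,\rho_j)$, satisfies

$$Q_j(H_j\cap B(z_j,\rho_j))\ge\delta\,Q_j(B(z_j,\rho_j)),$$

where $\delta>0$ depends only on $\varepsilon$ and $p$. By (5.2), $(z_j,\rho_j)$ is admissible.

Let $\nu$ be a limit of $Q_j[z_j,\rho_j]$, and let $\nu'\le\nu$ be a limit of the parts of these measures that come from $H_j$. Then $\nu'\ne0$. So $F=\operatorname{supp}\nu'$ has $\nu(F)>0$, and each point of $F$ is a limit of points $(y_j-z_j)/\rho_j$ with $y_j\in H_j$.

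*Step 3. Proof of* (a). Take $H_j=G_j$. By Step 1, $\nu$ is balanced at every point of $F$ at a single level $c\in J$, and $F$ contains no atom. Theorem 3.1, applied to $\nu$ with $E_0=F$, shows that $c=\kappa(m)$ for some $m$ in $\{1,\cdots,p\}$. This contradicts the hypothesis on $J$.

*Step 4. Proof of* (b). Let $G_j'$ be the set of $z$ in $G_j\cap\operatorname{supp}Q_j$ such that

$$Q_j(B(z,r)\setminus G_j)\le\eta_j^{1/2}Q_j(B(z,r))\quad\text{for all } r>0 .$$

The weak type inequality for the centered maximal function has a constant depending only on $p$. Hence $Q_j(G_j')\to1$.

Consider an admissible sequence with centers in $G_j'$, and a limit of the rescaled measures. The origin and all points of the support of this limit are limits of rescaled points of $G_j$. By Step 1 and Lemma 2.3,

$$\text{every such limit is uniform and has } 0\text{ in its support.} \tag{5.4}$$

Let $H_j$ consist of the points of $G_j'$ at which the conclusion of (b) fails, and apply Step 2. By (5.4), $\nu$ is $m$-uniform for some $m$. Since $\nu(F)>0$, (A) provides $y\in F$ such that $\nu[y,t]$ converges to an $m$-planar measure as $t\to0$. Take $y_j\in H_j$ with $(y_j-z_j)/\rho_j\to y$.

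For each fixed $t$, $Q_j[y_j,t\rho_j]\to\nu[y,t]$, and $Q_j(B(y_j,t\rho_j))$ has exact order $\eta_j^{-1/4}h_j$. So if $t_j\to0$ slowly enough, $(y_j,t_j\rho_j)$ is admissible and $Q_j[y_j,t_j\rho_j]$ converges to an $m$-planar measure. By (5.3) the levels of $y_j$ tend to $\kappa(m)$, and hence so does $T(y_j,h_j)$.

Every sequence $(y_j,\tau_j)$ with $r(y_j,h_j)\le\tau_j\le t_j\rho_j$ is also admissible. By (5.4) and Lemma 2.4, $\Delta_m(Q_j,y_j,r(y_j,h_j))\to0$. So the conclusion of (b) holds at $y_j$ for large $j$, which contradicts $y_j\in H_j$.

PROOF OF COROLLARY 1.1. For $P$-almost every $z$ in $Z$, (4.2) holds with $c=1$ and with $[\beta k(n)]/n$ in place of $h_n$, for every rational $\beta>0$. Since $S$ is monotone, $S(z,bh_n)/h_n\to b$ for every $b>0$, uniformly on compact subsets of $(0,\infty)$. Thus for each $\eta$, $z$ is a plateau point at level 1, with $h=h_n$, for all large $n$.

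Take $J=\{1\}$ in Theorem 1.3. Part (a), with $\varepsilon<P(Z)$, gives the first assertion. Part (b), with $\varepsilon$ arbitrarily small, gives the second, since $\kappa$ is one to one.

**6. Examples.** In the examples below, $\xi_1,\xi_2,\cdots$ are independent and equal to 0 or 1 with probability $\frac12$ each.

*Finite dimension.* Moore and Yackel allow any normed linear space. For each $s\ge1$, Hilbert space contains a curve with $\|x(t)-x(t')\|=|t-t'|^{1/s}$ (Schoenberg (1937)). The image $\mu$ of Lebesgue measure has $\mu(B(z,r))=2r^s$ for $z$ on the curve. The argument of Lemma 4.1 gives $f_n(z)\to\kappa(s)f(z)$ in probability, $P$-almost everywhere. So fractional dimensions do occur in Hilbert space.

*Radial symmetry.* In $R^2$ let $\mu$ be the product of Lebesgue measure in the first coordinate and the Cantor measure in the second. This measure is nowhere flat. Take the kernel equal to 2 on $\{|u|\le1,\ u_1\ge0\}$ and to 0 elsewhere. It is nonincreasing along rays, and by reflection its $\mu$-average is 1 over every ball centered on the support. The argument of Lemma 4.1 shows that the estimator is consistent $P$-almost everywhere.

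*Monotonicity.* Theorem 1.2 does not need (1.4), but Theorem 1.1 does. Let $\mu$ be the law of $\sum\xi_j100^{-j}$, which is nowhere flat. No ratio of two distances between points of its support lies in $(0.1,0.9)$. If $K$ satisfies (1.3) and equals 1 on the rest of $[0,1]$, then $f_n=g_n$ with probability 1 at each point of the support. So $f_n$ is consistent, although by Theorem 1.2 the factor $A(z,r)$ for the fixed radius estimator diverges almost everywhere.

*Continuity at the origin.* Let $a_j=4^j$ and let $\mu$ be the law of $\sum_{j\ge1}\xi_j2^{-a_j}$, again nowhere flat. Let $\psi\ne0$ be continuous with compact support in $(\frac12,1)$, and put $K(t)=\sum_{l\ge0}e_l\psi(2^lt)$. The signs $e_l$ are defined by

$$e_{a_i-l}=-e_{a_j-l}\quad\text{for } i>j\ge1,\quad a_{j-1}<l\le a_j,$$

and all remaining signs are $+1$. This is a valid recursion, since the index $a_i-l$ determines $i$ and $l$ and exceeds $a_j-l$.

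Take $z$ in the support and $r=2^{-l}/v$, where $\frac12<v\le1$ and $a_{j-1}<l\le a_j$. The points whose digits first differ from those of $z$ at place $i$ have mass $2^{-i}$ and lie at distance $2^{-a_i}(1+o(1))$ from $z$. Since $K$ is uniformly continuous in $\log t$,

$$N(z,r)=\psi(v)\,e_{a_j-l}\Big(2^{-j}-\sum_{i>j}2^{-i}\Big)+o(2^{-j})=o(2^{-j}),$$

while $M(z,r)\ge2^{-j}$. Hence $A(z,r)\to0$ on the whole support. Theorem 1.2 therefore fails for this kernel, which satisfies all of (1.3) except continuity at 0.
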